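\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[all]{xy}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\PSPACE}{\textup{\textsc{Pspace}}}
\newcommand{\EPDL}{\textup{\texttt{EPDL}}}
\newcommand{\EPDLsf}{\textup{\texttt{EPDL}}\ensuremath{^-}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\tP}{\mathtt{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rel}[1]{\stackrel{#1}{\rightarrow}}

\title{A Short Proof that Model Checking Epistemic PDL\\
over Uncertainty Maps is PSPACE-complete}
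\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yu, Li and Wang that model checking
iteration-free, single-agent epistemic PDL over explicitly given finite
uncertainty maps is PSPACE-complete. Both bounds come from reading the agent's
uncertainty set as a string of bits. Two deterministic actions suffice to write
any valuation into this string, which gives hardness. The string is short, so
the truth definition itself runs in polynomial space. Repeated squaring extends
the upper bound to the language with iteration.
\end{abstract}

\section{Introduction}

A \emph{conformant plan} is a fixed sequence of actions that reaches a goal
although the agent neither knows where she starts nor observes anything on the
way (cf.\ \cite{SW98}). Imagine that your suitcase is hidden inside a baggage
carousel. It lies in one of the slots $1,2,3$, or already in the collection
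tray $0$:
\[
\xymatrix@C=3.2em{
0\ar@(ul,dl)[]_{a,b} & 1\ar[l]_{a}\ar@/_1.5pc/[rr]_{b}
& 2\ar[l]_{a,b} & 3\ar[l]_{a,b}
}
\]
Two buttons advance the belt. Button $a$ drops the content of slot $1$ into the
tray, while button $b$ carries it round to slot $3$. Thus $aaa$ is a conformant
plan for getting the suitcase into the tray. If you press $bab$ instead, the
slots that remain possible are $1$ and $3$. In general, after three presses,
slot $j$ is possible exactly when the $j$th press was $b$. Your uncertainty is a
record of your choices, and our hardness proof rests on this observation.

Building on \cite{WL12}, Yu, Li and Wang \cite{YLW16} introduced an epistemic
propositional dynamic logic, \EPDL, for such scenarios, and expressed the
existence of a conformant plan by one of its formulas. Their main complexity
result \cite[Theorems 4.2 and 4.4]{YLW16} says that model checking the
iteration-free fragment \EPDLsf\ is \PSPACE-complete. For hardness, they encode
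a quantified Boolean formula with $n$ variables by $2n$ non-deterministic
actions, use tests to force the actual state forward, and analyse the result
through valuation trees. For membership, they define a second semantics indexed
by action histories, prove it equivalent to the first, and search through
computation sequences with a regular-expression membership test. The journal
version \cite{LYW17} shows, again through model checking, that conformant
planning remains \PSPACE-complete with arbitrary \EPDL\ goals and regular
constraints on plans. To our knowledge, the \PSPACE\ bound for full \EPDL\ is
due to that paper, and we claim no novelty for it.\footnote{Only the abstract
of \cite{LYW17} was available to us, so our comparison of proofs is with
\cite{YLW16}.}

The ideas we use have close precedents. Reading a valuation off the uncertainty
set with formulas $\hat Kp_i$ is already part of \cite{YLW16}. The reduction
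nearest to ours is that of de Haan and van de Pol \cite[Theorem 2]{HP18} for
single-agent dynamic epistemic logic with event models. They keep one designated
world, start from the all-true valuation, and quantify over each variable by a
choice of updates specific to it. We carry this idea over to transition systems
and add a rotation, a familiar device in automata theory, so that the same two
actions serve every variable. Our upper bound follows the recursion that
Balbiani, Herzig, Schwarzentruber and Troquard \cite{BHST14} use for the dynamic
logic of propositional assignments, and the squaring step is Savitch's
\cite{Sav70}. Short descriptions of updated models also underlie the \PSPACE\
bound for public observation logic \cite{CGGS22}.

For explicitly given finite models, this paper offers the following:
\begin{itemize}
\item A hardness proof consisting of one update rule and one induction. The
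actual state never moves, so no tests or valuation trees are needed. The only
program is $a+b$, where $a$ and $b$ are total and deterministic. In particular,
the unbounded supply of action symbols in \cite{YLW16} is unnecessary.
\item A membership proof that only measures the space used by the truth
definition. It needs no second semantics, equivalence theorem or computation
sequences, and one more paragraph extends it to full \EPDL.
\end{itemize}
The only outside result used in these proofs is the \PSPACE-hardness of
quantified Boolean formulas.

Section~\ref{sec.basic} recalls the logic, Section~\ref{sec.mc} proves the
bounds, and Section~\ref{sec.conc} closes with a variant and a question.

\section{Basic framework}\label{sec.basic}

The notions in this section are those of \cite{YLW16}. Fix countably infinite
sets $\tA$ of action symbols and $\tP$ of proposition letters.

\begin{definition}[Language]
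With $p\in\tP$ and $a\in\tA$, the formulas and programs of \EPDL\ are
\begin{align*}
\phi&::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid K\phi\mid[\pi]\phi,\\
\pi&::=a\mid{?\phi}\mid(\pi;\pi)\mid(\pi+\pi)\mid\pi^*.
\end{align*}
Omitting $\pi^*$ gives \EPDLsf. We write $\lr{\pi}\phi$ for $\neg[\pi]\neg\phi$
and $\hat K\phi$ for $\neg K\neg\phi$.
\end{definition}

\begin{definition}[Uncertainty map]
A Kripke model $\cN=\lr{\cS,\{\cR_a\mid a\in\tA\},\cV}$ has a non-empty set
$\cS$ of states, relations $\cR_a\subseteq\cS\times\cS$, also written
$\rel{a}$, and a valuation $\cV:\cS\to2^{\tP}$. A \emph{point} of $\cN$ is a
pair $(\cU,s)$ with $s\in\cU\subseteq\cS$. A \emph{pointed uncertainty map} is
a Kripke model together with one of its points. The update of $\cU$ by $a$ is
\[
\cU|^a=\{t\mid u\rel{a}t\text{ for some }u\in\cU\}.
\]
\end{definition}

Here $s$ is the actual state and $\cU$ holds the states that the agent considers
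possible. Actions change the point and leave $\cN$ as it is, so we drop $\cN$
from the notation.

\begin{definition}[Semantics]\label{def.sem}
Let $c=(\cU,s)$ and $d=(\cU',s')$ be points of $\cN$, and let $e$ range over
the points of $\cN$.
\[
\begin{array}{|lcl|}
\hline
c\vDash\top&&\text{always}\\
c\vDash p&\iff&p\in\cV(s)\\
c\vDash\neg\phi&\iff&c\nvDash\phi\\
c\vDash\phi\wedge\psi&\iff&c\vDash\phi\text{ and }c\vDash\psi\\
c\vDash K\phi&\iff&\text{for all }u\in\cU:\ (\cU,u)\vDash\phi\\
c\vDash[\pi]\phi&\iff&\text{for all }e:\ c\sem{\pi}e\text{ implies }e\vDash\phi\\
\hline
c\sem{a}d&\iff&\cU'=\cU|^a\text{ and }s\rel{a}s'\\
c\sem{?\phi}d&\iff&c=d\text{ and }c\vDash\phi\\
c\sem{\pi;\rho}d&\iff&\text{for some }e:\ c\sem{\pi}e\text{ and }e\sem{\rho}d\\
c\sem{\pi+\rho}d&\iff&c\sem{\pi}d\text{ or }c\sem{\rho}d\\
c\sem{\pi^*}d&\iff&\text{zero or more }\sem{\pi}\text{-steps lead from }c\text{ to }d\\
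\hline
\end{array}
\]
\end{definition}

The input of the \emph{model checking problem} is a finite $\cN$, a point $c$
and a formula $\phi$, and the question is whether $c\vDash\phi$. The model is
given explicitly, by finite lists of its states, its labelled transitions and
the letters true at each state. Hardness refers to polynomial-time many-one
reductions.

\section{Model checking EPDL: reduction and algorithm}\label{sec.mc}

We settle \EPDLsf\ first and add iteration afterwards.

\subsection{Complexity of the iteration-free fragment}

\subsubsection{Lower Bound}

A \emph{quantified Boolean formula} (QBF) has the form
\[
\alpha=Q_1x_1\dots Q_nx_n\,\phi(x_1,\dots,x_n),
\]
where $n\geq1$, each $Q_i$ is $\exists$ or $\forall$, and $\phi$ is built from
$x_1,\dots,x_n$ with $\neg$ and $\wedge$. Deciding whether a QBF is true is
\PSPACE-complete \cite{SM73}. We evaluate $\alpha$ on the carousel with $n$
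slots.

\begin{definition}[Carousel]
The model $\cC_n$ has states $0,1,\dots,n$, with $\cV(j)=\{p_j\}$. Its
transitions are exactly
\[
0\xrightarrow{a,b}0,\qquad 1\rel{a}0,\qquad 1\rel{b}n,\qquad
j\xrightarrow{a,b}j-1\quad(2\leq j\leq n).
\]
\end{definition}

Identify a string $w\in\{0,1\}^n$ with the uncertainty set
$\{0\}\cup\{j\mid w_j=1\}$. Both actions keep state $0$ and shift the bits in
positions $2,\dots,n$ one place to the left. The only transition into state $n$
is $1\rel{b}n$. Hence, for every $v\in\{0,1\}^{n-1}$,
\begin{equation}\label{eq.shift}
(1v)|^a=v0\qquad\text{and}\qquad(1v)|^b=v1.
\end{equation}
Choosing between $a$ and $b$ therefore amounts to choosing the next bit. Let
$D_i$ be $\lr{a+b}$ if $Q_i=\exists$, and $[a+b]$ if $Q_i=\forall$. For
$0\leq i\leq n$ put
\[
\theta_i=D_{i+1}\cdots D_n\,\phi(\hat Kp_1,\dots,\hat Kp_n).
\]

\begin{lemma}\label{lem.qbf}
For all $0\leq i\leq n$ and $w\in\{0,1\}^i$, we have
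$(1^{n-i}w,0)\vDash\theta_i$ in $\cC_n$ iff
\[
Q_{i+1}x_{i+1}\dots Q_nx_n\,\phi(w_1,\dots,w_i,x_{i+1},\dots,x_n)
\quad\text{is true.}
\]
\end{lemma}

\begin{proof}
We use downward induction on $i$. The letter $p_j$ holds only at state $j$, so
$(w,0)\vDash\hat Kp_j$ iff $w_j=1$, for $w\in\{0,1\}^n$. This is the case
$i=n$.

Let $i<n$. By \eqref{eq.shift}, the program $a+b$ leads from $(1^{n-i}w,0)$ to
exactly the two points $(1^{n-i-1}wx,0)$ with $x\in\{0,1\}$. So
$\theta_i=D_{i+1}\theta_{i+1}$ holds at $(1^{n-i}w,0)$ iff
\[
Q_{i+1}\,x\in\{0,1\}:\quad(1^{n-i-1}wx,0)\vDash\theta_{i+1}.
\]
Now apply the induction hypothesis to $w0$ and $w1$.
\end{proof}

For $i=0$ the lemma says that $\alpha$ is true iff $(1^n,0)\vDash\theta_0$.
Since $\cC_n$ and $\theta_0$ can be written down in polynomial time, we have
proved:

\begin{theorem}[Lower bound]\label{thm.lower}
Model checking \EPDLsf\ is \PSPACE-hard, even for models with just two actions
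$a,b$, both total and deterministic, and formulas whose only program modalities
are $[a+b]$ and $\lr{a+b}$.
\end{theorem}

\begin{remark}
If the modality $\lr{a}$ is also allowed, one proposition letter is enough. For
$1\leq j\leq n$, the formula $\lr{a}^{j-1}(\neg p_0\wedge\lr{a}p_0)$ holds at a
point $(\cU,s)$ of $\cC_n$ iff $s=j$, so it can replace $p_j$.
\end{remark}

\subsubsection{Upper Bound}

The truth of a formula at a state depends on the actions that led there, but
only through the current uncertainty set. We therefore store that set and
forget the actions. For later use, we allow a formula to be given as a
\emph{syntax graph}, that is, an acyclic graph obtained from its syntax tree by
sharing some equal subformulas or subprograms. The tree itself is a special
case.

\begin{lemma}\label{lem.eval}
Suppose that $\cN$ has $n$ states, that $\phi\in\EPDLsf$ is given by a syntax
graph with $k$ nodes, and that the whole input has length $\ell$. Then
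$c\vDash\phi$ can be decided deterministically in work space
$O(k(n+\log\ell))$.
\end{lemma}

\begin{proof}
Run Definition~\ref{def.sem}, without its last line, as a recursive procedure
for the questions ``$c\vDash\psi$?'' and ``$c\sem{\pi}d$?''. A point occupies
$O(n)$ bits. The clauses for $\top$, $p$ and $a$ are decided by scanning the
input, in space $O(n+\log\ell)$.

Every other clause has at most one quantifier, over points or states. For each
value of the quantified variable, it asks at most two questions about immediate
subexpressions. Go through these values and questions one at a time, reusing the
space. An active call then stores one node of the graph, at most three points,
and a constant number of further bits. This is $O(n+\log\ell)$ bits in all. Each
recursive call passes to a child node in an acyclic graph, so at most $k$ calls
are active at once. All loops are finite, so the procedure terminates.
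\end{proof}

Lemma~\ref{lem.eval} and Theorem~\ref{thm.lower} together give the theorem of
Yu, Li and Wang.

\begin{theorem}\label{thm.main}
Model checking \EPDLsf\ over explicitly given finite uncertainty maps is
\PSPACE-complete.
\end{theorem}

\subsection{Upper bound for the full language}

On a given finite model, iteration can be removed at a polynomial cost in the
size of the syntax graph.

\begin{theorem}\label{thm.full}
Model checking \EPDL\ over explicitly given finite uncertainty maps is
\PSPACE-complete.
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{thm.lower}. For membership, let $\cN$ have
$n$ states. Given a program $\pi$, put
\[
\pi_0=(?\top+\pi),\qquad\pi_{j+1}=(\pi_j;\pi_j).
\]
By induction on $j$, we have $c\sem{\pi_j}d$ iff at most $2^j$ steps of
$\sem{\pi}$ lead from $c$ to $d$. There are at most $n2^n\leq2^{2n}$ points, and
a shortest path repeats none of them. Hence $\sem{\pi^*}=\sem{\pi_{2n}}$ on
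$\cN$.

Working from the inside out, replace every $\pi^*$ in the input formula by
$\pi_{2n}$. This preserves truth on $\cN$, because each clause of
Definition~\ref{def.sem} depends only on the meanings of the immediate
subexpressions. Share the two copies of $\pi_j$ in $\pi_{j+1}$, so that each
star node is replaced by $2n+3$ nodes. The result is an iteration-free syntax
graph, built in polynomial time, and Lemma~\ref{lem.eval} applies to it.
\end{proof}

In particular, Theorem~\ref{thm.full} covers the formulas
$\lr{(\Sigma_{a\in\tB}(?K\lr{a}\top;a))^*}K\phi$, for finite non-empty
$\tB\subseteq\tA$ and any goal $\phi\in\EPDL$. These are the formulas by which
\cite[Theorem 3.1]{YLW16} expresses the existence of a conformant plan, so their
\PSPACE\ bound needs no separate algorithm.

\section{Conclusions and future work}\label{sec.conc}

An uncertainty set is a register with one bit for each state. Two actions can
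write a valuation into it, which makes model checking \PSPACE-hard. A stack of
polynomially many such registers evaluates any formula, which puts the problem
in \PSPACE.

Both arguments survive a simple form of feedback. Suppose that, in the spirit of
\cite{WL12}, the agent discards after each step the states whose available
actions differ from those of the actual state. The clause for $a$ can still be
decided by scanning the input, so the upper bounds are unchanged. On the
carousel both actions are available everywhere, so nothing is discarded and the
lower bound is unchanged too.

Our reduction relies on a choice between two actions. We have not determined
the exact complexity of full \EPDL\ with a single action symbol.

\end{document}
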